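# The Finest Causal Abstraction Identifiable from Counterfactual Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal representation learning (CRL) seeks the latent causal model behind observed data. We study unlabelled pairs of observations, taken before and after an unknown intervention on an arbitrary subset of the latent variables. Li, Kaba and Ravanbakhsh (2025) stated that such pairs identify the quotient of the causal graph by the non-descendant sets of the targets. We show that this can fail, and replace it with a necessary and sufficient criterion. Under a counterfactual faithfulness condition, the noise of a set of nodes is identifiable exactly when the set is generated by four graphical rules. The resulting abstraction is acyclic, is recovered pointwise, and is itself a model of the data, so nothing finer is identifiable. Variables may be vector valued, interventions imperfect, and the mixing merely continuous. We prove that the faithfulness condition is generic for broad classes of graphs and targets. For scalar variables, full identification needs a number of targets logarithmic in the in-degree and the number of sinks, whatever the size of the graph.

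## 1 INTRODUCTION

CRL aims to recover latent variables together with the causal relations among them (Schölkopf et al., 2021). Observational data do not suffice, even when the variables are independent (Hyvärinen and Pajunen, 1999). One remedy is to observe the same unit before and after an intervention (Locatello et al., 2020). Brehmer et al. (2022) proved that such counterfactual pairs identify a model with scalar variables if each variable is intervened on alone. For larger targets, von Kügelgen et al. (2021), Ahuja et al. (2022) and Yao et al. (2024) identify blocks of variables in related settings.

When the interventions are too coarse to reveal the whole model, one may still hope to recover an abstraction of it (Rubenstein et al., 2017; Beckers and Halpern, 2019). Li et al. (2025) asked for the greatest abstraction common to all models that fit the pairs. Their Theorem 3.1 states that nodes can be separated whenever the non-descendant sets of the targets separate them. It matches variables only in distribution and has no converse.

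The strongest later result that we know in this setting is due to Cao et al. (2026). They identify a smooth model with $n$ scalar variables from labelled pairs under a terminal-response assumption, provided that different nodes lie in different, nonempty collections of targets. This takes $\lceil\log_2(n+1)\rceil$ targets. It leaves open what can be learned about nodes that are always intervened on together. Other recent work identifies an intervened block from unpaired data (Acartürk et al., 2026), or asks which reparametrizations preserve a given abstraction (Zaghw et al., 2026).

We determine the identifiable abstraction exactly. The theorem of Li et al. is false as stated (Proposition 2.1), so our result replaces it rather than containing it.

- Theorem 3.1 characterizes the identifiable sets of nodes in faithful models, for arbitrary targets and dimensions, and constructs the finest identifiable abstraction.
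- Theorem 3.2 gives graphical conditions under which faithfulness is generic.
- Theorem 3.3 identifies the individual variables and the full graph. It contains the identification theorem of Cao et al., without labels, smoothness or the terminal-response assumption, and extends to nodes that share all their targets.

Section 2 sets up the problem. Section 3 states the results and outlines the proofs, which are given in full in the appendix. Section 4 discusses applications and limitations.

## 2 PROBLEM FORMULATION

### 2.1 DATA GENERATING PROCESS

Let $\mathcal G$ be a directed acyclic graph on a finite set $V$. Node $i$ carries a variable $z_i$ and a noise $\varepsilon_i$, both in $\mathbb R^{d_i}$ with $d_i\ge1$, and
$$z_i=f_i(z_{Pa(i)},\varepsilon_i).$$
Write $z=\mathbf f(\varepsilon)$ for the solution, $d(A)=\sum_{i\in A}d_i$ and $d=d(V)$.

A random target $\iota\subseteq V$ has support $\mathcal I$. Let $\eta$ be fresh randomness, with $\iota,\varepsilon,\eta$ independent. Given $\iota=S$,
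$$\tilde z_j=\tilde f^S_j(\tilde z_{Pa^S(j)},\eta)\quad(j\in S),\qquad \tilde z_j=f_j(\tilde z_{Pa(j)},\varepsilon_j)\quad(j\notin S),$$
where $Pa^S(j)\subseteq Pa(j)$. Let $\mathcal G^S$ be the graph of these equations. Interventions are *perfect* if every $Pa^S(j)$ is empty. They are *independent perfect* if, in addition, the new values $\tilde z_j$, $j\in S$, are independent.

We observe $(x,\tilde x)=(g(z),g(\tilde z))$, but not $\iota$. A *model* $\theta$ consists of all these ingredients, subject to two standing assumptions.

**(A1) Invertibility.** The noises are independent with continuous positive densities. The maps $(z_{Pa(i)},\varepsilon_i)\mapsto(z_{Pa(i)},z_i)$ are homeomorphisms of Euclidean space, and $g:\mathbb R^d\to\mathcal X$ is a homeomorphism.

Following Brehmer et al. (2022), define the noise encoder $e=(g\circ\mathbf f)^{-1}$ and put $\tilde e=e(\tilde x)$. Then $e(x)=\varepsilon$, and $\tilde e_j=\varepsilon_j$ for $j\notin\iota$.

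**(A2) Positivity.** Given $\iota=S$ and any value of $\varepsilon$, the law of $\tilde e_S$ has the same null sets as Lebesgue measure.

We write $P$ for the law of $x$, and $P^S$ for the law of $\tilde x$ given $\iota=S$. By (A2), they have the same null sets.

### 2.2 IDENTIFIABILITY UP TO EQUIVALENCE

Two models on $\mathcal X$ are *equivalent* if they give the same law of $(x,\tilde x)$. They may have different numbers of nodes.

**Definition 2.1 (Matched sets).** For equivalent models $\theta,\theta'$, sets $A\subseteq V$ and $A'\subseteq V'$ are *matched* if $e'_{A'}=h\circ e_A$ on all of $\mathcal X$ for some homeomorphism $h$. A set is *identifiable* in a class of models if it has a match in every equivalent model of the class.

If $A$ and $A'$ are ancestral in their causal graphs, matching also makes $z'_{A'}$ a homeomorphic function of $z_A$. The identity must be pointwise to be informative, since any atomless law can be mapped measurably to any other law on a Euclidean space.

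### 2.3 IDENTIFIABILITY UP TO ABSTRACTION

Theorem 3.1 of Li et al. (2025) asserts that the graph of every equivalent model has a surjective homomorphism onto $\mathcal G^\star/\mathcal P$. Here $\mathcal P$ is the partition generated by the non-descendant sets of the targets.

**Proposition 2.1.** *This assertion fails for linear Gaussian models that have perfect interventions and are observationally faithful.*

*Proof.* Let all noises and new values be independent standard Gaussians.

First take $z_1=\varepsilon_1$, $z_2=\varepsilon_2$, $g=\mathrm{id}$ and $\mathcal I=\{\{1\}\}$. The quotient has two nodes and no edge. An equivalent model has $z'_1=\varepsilon_1$, $z'_2=z'_1+\varepsilon_2$ and $g'(z')=(z'_1,z'_2-z'_1)$. Its graph $1\to2$ has no homomorphism onto the quotient.

Next take $z_1=\varepsilon_1$, $z_2=z_1+\varepsilon_2$, $z_3=\varepsilon_3$ and $\mathcal I=\{\{1\},\{2,3\}\}$. The non-descendant sets are $\{3\}$ and $\{1\}$, so the quotient has three nodes. Treating $(z_2,z_3)$ as one variable gives an equivalent model with only two. ∎

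The first example shows that some edges leave no trace in the data. We isolate the dependences that can.

**Definition 2.2 (Visible graph).** The *signature* of node $i$ is $\tau(i)=\{S\in\mathcal I:i\in S\}$. An edge $i\to j$ is *cut* if some target contains $j$ but not $i$. The *visible graph* $\mathcal H$ has an edge $i\to j$ if, for some target $S$ with $j\in S$ and $i\notin S$, a directed path in $\mathcal G^S$, possibly of length zero, leads from $i$ to $Pa(j)$.

Every cut edge of $\mathcal G$ is visible. Every visible edge is cut, and its ends are joined by a directed path of $\mathcal G$. We write $\operatorname{an}$ and $\operatorname{de}$ for ancestors and descendants **in $\mathcal H$**, including the starting nodes.

**Definition 2.3 (Abstraction).** A model $\theta$ is an *abstraction* of an equivalent model $\theta'$ if there is a surjection $\phi:V'\to V$ such that:

1. the targets of $\theta'$ are the preimages of those of $\theta$;
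2. for each visible edge $i\to j$ of $\theta'$, there is a directed path from $\phi(i)$ to $\phi(j)$ in $\mathcal G$;
3. each $\mathcal G$-ancestral set $A$ is matched with $\phi^{-1}(A)$.

An abstraction is *identifiable* in a class if it is an abstraction of every equivalent model of that class.

## 3 IDENTIFIABILITY RESULTS

### 3.1 PRELIMINARIES

**Lattice generated by the targets.** Let $\mathcal L$ be the smallest family of subsets of $V$ obeying these rules.

- **(R1)** $\emptyset$, $V$ and $V\setminus S$ belong to $\mathcal L$, for every $S\in\mathcal I$.
- **(R2)** $\mathcal L$ is closed under unions and intersections.
- **(R3)** If $A\in\mathcal L$, then $\operatorname{an}(A)\in\mathcal L$.
- **(R4)** If $A$ and $A\cup\{j\}$ belong to $\mathcal L$, with $j\notin A$ and $d_j=1$, then $\{j\}\in\mathcal L$.

**Blocks and the abstract graph.** Write $i\sqsubseteq j$ if every member of $\mathcal L$ that contains $j$ also contains $i$. The *blocks* are the equivalence classes of this preorder. For a block $C$, let ${\downarrow}C$ be the smallest member of $\mathcal L$ containing it. The *abstract graph* $\hat{\mathcal G}$ has the blocks as nodes, with
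$$B\to C\iff B\ne C\ \text{ and }\ B\subseteq\operatorname{an}({\downarrow}C).$$

**Autonomous features.** Let $\mathcal N_A$ be the $P$-completion of $\sigma(e_A)$. Each target defines two operators on $L^\infty(P)$:
$$K_S\varphi(x)=\mathbb E[\varphi(\tilde x)\mid x,\iota=S],\qquad R_S\varphi=\mathbb E_P[\varphi\mid\mathcal N_{V\setminus S}].$$
The first performs the intervention, and the second redraws the noise of the targeted nodes.

A complete σ-algebra is *autonomous* if all these operators preserve its bounded measurable functions. In words, the present value of the feature suffices to predict its response. This is the classical notion of lumpability (Kemeny and Snell, 1960).

Let $\operatorname{cl}\mathcal N_A$ be the intersection of all autonomous σ-algebras containing $\mathcal N_A$. Under each target, $\tilde e_{\operatorname{an}(A)}$ is a function of $\varepsilon_{\operatorname{an}(A)}$ and $\eta$, while $R_S$ only integrates out coordinates. So in every model
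$$\operatorname{cl}\mathcal N_A\subseteq\mathcal N_{\operatorname{an}(A)}.\tag{1}$$

### 3.2 MAIN RESULTS

We use the following condition in place of observational faithfulness.

**Definition 3.1 (Counterfactual faithfulness).** A model is *faithful at $A$* if equality holds in (1). It is *faithful* if it is faithful at every $A\in\mathcal L$.

#### 3.2.1 THE FINEST IDENTIFIABLE ABSTRACTION

**Theorem 3.1.** *Let $\theta^\star$ be a model with lattice $\mathcal L$ and abstract graph $\hat{\mathcal G}$.*

1. *The graph $\hat{\mathcal G}$ is acyclic and computable in polynomial time.*
2. *For every equivalent model $\theta'$, there is a bijection of targets preserving their probabilities and the conditional laws of $(x,\tilde x)$. Every set generated by (R1), (R2) and (R4) has a match in $\theta'$.*

*Suppose now that $\theta^\star$ is faithful.*

3. *For every equivalent faithful model $\theta'$, there is a bijection of blocks preserving dimensions, targets, $\sqsubseteq$ and the abstract graph. Each $A\in\mathcal L$ is matched with the corresponding union of blocks, and this correspondence commutes with $\operatorname{an}$.*
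4. *There is an equivalent faithful model $\hat\theta$ with causal graph $\hat{\mathcal G}$ in which no set outside $\mathcal L$ has a match. If every edge of $\mathcal G^\star$ between distinct blocks gives an edge of $\hat{\mathcal G}$, then $\hat\theta$ can keep the variables, mixing function and interventions of $\theta^\star$.*

*Hence, among faithful models,*
$$A\text{ is identifiable}\iff A\in\mathcal L.$$
*Moreover, $\hat\theta$ is an identifiable abstraction, and every identifiable abstraction is an abstraction of $\hat\theta$.*

**Example 3.1.** The running example of Li et al. has five nodes and $\mathcal I=\{\{3\},\{3,4\},\{4,5\}\}$. Their partition is $\{1,2\},\{3,4\},\{5\}$. Part 2 also separates 3 from 4, with no faithfulness assumption.

**Example 3.2.** Take the chain $1\to\dots\to n$ with arbitrary dimensions and two targets, the odd nodes and the even nodes. Non-descendant sets give two blocks, and so do signatures. But removing from $\{1,\dots,k\}$ the target containing $k$, and then taking ancestors, gives $\{1,\dots,k-1\}$. So there are $n$ blocks.

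The converse is not an artefact of allowing imperfect interventions, or of requiring faithfulness only on $\mathcal L$.

**Proposition 3.1.** *Given any model, there is a linear Gaussian model $\theta^\star$ with the same targets, the same visible ancestors and no scalar nodes, for which $\hat\theta$ can be chosen as follows. Both models are smooth, have independent perfect interventions, and are faithful at every set of nodes.*

For a fitted model, faithfulness amounts to using no unnecessary ancestors.

**Proposition 3.2.** *Let $\theta^\star$ be faithful and let $\theta'$ be any equivalent model. Whenever $A\in\mathcal L$ is matched with $A'$, we have $d(\operatorname{an}(A'))\ge d(\operatorname{an}(A))$. Equality always holds if and only if $\theta'$ is faithful.*

#### 3.2.2 GENERICITY OF FAITHFULNESS

Consider tuples $(f_i)$ of smooth mechanisms whose derivatives of every positive order are bounded. They form a Fréchet space with seminorms $|f_i(0)|$ and $\|D^kf_i\|_\infty$, $k\ge1$. Let $\mathcal M$ be the open subset on which each $\partial_{\varepsilon_i}f_i$ has a uniformly bounded inverse.

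A property is *generic* if it holds outside countably many closed subsets of $\mathcal M$, each of which meets every translate of some finite-dimensional subspace in a Lebesgue null set. The exceptional set is then both meagre and shy (Hunt et al., 1992).

**Theorem 3.2.** *Fix a graph, dimensions, noise laws, a mixing function, and perfect interventions whose new values have positive joint densities. Suppose one of the following holds.*

- *(a) The graph is transitively closed, and the targets are arbitrary.*
- *(b) Every edge $v\to u$ of the transitive reduction that is not cut has $\tau(v)=\tau(u)$, and some target avoiding $u$ contains a $\mathcal G$-ancestor of $u$.*

*Then, for generic mechanisms, the model is faithful at every set of nodes.*

If no signature strictly contains another, (b) holds as soon as the edges leaving the roots are cut.

#### 3.2.3 ADDITIONAL IDENTIFIABLE LATENTS

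Call two distinct nodes *twins* if they have the same signature and the same strict descendants in $\mathcal H$.

**Corollary 3.1.** *In a faithful model with scalar nodes, every node is identifiable among faithful models if and only if there are no twins.*

Perfect interventions let us pass from the noise to the variables. An edge is *active* if the child's mechanism is not constant in that parent.

**Theorem 3.3.** *Let $\theta^\star,\theta'$ be equivalent models with independent perfect interventions and active edges. Suppose every node of $\theta^\star$ is scalar and lies in some target. Suppose also one of the following.*

- *(a) The signatures in $\theta^\star$ are distinct.*
- *(b) Both models are faithful, $\theta^\star$ has no twins, and every $\mathcal G^\star$-ancestor of a node $j$ with signature $\tau(j)$ lies in $\operatorname{an}(j)$.*

*Then there are a graph isomorphism $\phi:\mathcal G^\star\to\mathcal G'$ and homeomorphisms $h_i$ with $z'_{\phi(i)}=h_i(z^\star_i)$ on all of $\mathcal X$.*

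**Corollary 3.2.** *Let a graph with scalar nodes have $s$ sinks, and let its transitive reduction have in-degree at most $k$. If $m\ge1$ and*
$$\binom{m}{\lceil m/2\rceil}\ge k+\max(k,s),$$
*then some family of at most $m$ independent perfect interventions identifies the variables and the graph for generic mechanisms. Identification is among faithful models with such interventions and active edges. At least $\log_2s$ targets are necessary.*

### 3.3 PROOF OUTLINES

**Separating the targets.** Each target moves $x$ within the set on which $e_{V\setminus S}$ is constant. On such a set, each noise variable of a competing model must be either constant or atomless. This matches the individual targets without derivatives.

**Iterating the closure.** Once the targets are matched, $K_S$, $R_S$ and $\operatorname{cl}$ depend only on the data. Faithfulness turns $\operatorname{cl}$ into (R3). Rule (R2) parallels the identifiability algebra of Yao et al. (2024). Rule (R4) uses the one-dimensional rigidity argument of Brehmer et al. (2022).

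**Attaining the bound.** We merge each block into one node and rotate its noise by an angle depending on all lower blocks. Such rotations are a standard obstruction to identifiability (Hyvärinen and Pajunen, 1999). We must show that the resulting graph is acyclic, which follows because $\sqsubseteq$ is a simulation in the sense of Milner (1971).

**Genericity.** A generic mechanism sends distinct laws in a finite-dimensional family of atomless inputs to distinct output laws. We prove this by a dimension count in the style of Sauer et al. (1991), then apply it backwards along edges.

**Recovering the variables.** We remove sinks one at a time using conditional distribution functions, an idea of Cao et al. (2026). A symmetric conditional independence argument replaces their terminal-response assumption.

### 3.4 DISCUSSION

A partition defined by non-descendant sets or by signatures has at most $2^{|\mathcal I|}$ blocks. Rule (R3) can be iterated, so our partition has no such bound. For example, direct a complete binary tree towards its root, and colour it so that each node and its two parents have three different colours. With scalar nodes and generic mechanisms, the three colour classes identify the whole tree by Theorem 3.3(b). This is consistent with the lower bound of Cao et al., which is a worst case over all graphs.

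Our partition need not refine that of Li et al., and no valid partition can always do so. Whenever theirs splits one of our blocks in a faithful model, $\hat\theta$ fits the same data with that block as a single node.

## 4 DOWNSTREAM APPLICATIONS AND LIMITATIONS

The four rules let one evaluate a family of actions or data augmentations against a hypothesized graph before collecting data. They also show which distinctions within a learned representation the data cannot support.

Like Brehmer et al. and Cao et al., we assume positive densities and mechanisms that are invertible in their noise. Li et al. do not state these assumptions, although the counterexamples in Proposition 2.1 satisfy them.

Our characterization is exact within the faithful class, and some combinations of graph and targets admit no faithful model. For $1\to2\to3$ with perfect interventions on $\{1,2\}$ and $\{3\}$, the feature $(z_2,\varepsilon_3)$ is autonomous but does not determine $\varepsilon_1$. In such cases only parts 1 and 2 of Theorem 3.1 apply. All results concern population distributions, and we give no estimator.

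## 5 CONCLUSION

In faithful models, counterfactual pairs identify precisely the sets generated from the complements of the targets by unions, intersections, visible ancestors and the isolation of scalar nodes. These sets define an acyclic model that fits the data and is an abstraction of every faithful model that does.

# APPENDIX

## A ASIDE ON MATCHED SETS

Let $\theta,\theta'$ be equivalent. Their total dimensions agree by invariance of domain.

**Lemma A.1.**

- *(a) $\mathcal N_A\vee\mathcal N_B=\mathcal N_{A\cup B}$ and $\mathcal N_A\cap\mathcal N_B=\mathcal N_{A\cap B}$. Also, $\mathcal N_A\subseteq\mathcal N_B$ if and only if $A\subseteq B$.*
- *(b) Suppose $\mathcal N_A\subseteq\mathcal N'_{A'}$. Then $d(A)\le d(A')$, and three conditions are equivalent: the dimensions are equal, the σ-algebras are equal, and the sets are matched.*

*Proof.* Part (a) holds because the noises are independent and nonconstant. In particular, conditioning on $\mathcal N_A$ and then on $\mathcal N_B$ is conditioning on $\mathcal N_{A\cap B}$.

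For (b), the continuous map $e_A$ is almost everywhere a function of $e'_{A'}$. By Fubini's theorem and full support, it is everywhere a continuous function of $e'_{A'}$. So each fibre of $e'_{A'}$, a copy of $\mathbb R^{d-d(A')}$, is a closed subset of a fibre of $e_A$, a copy of $\mathbb R^{d-d(A)}$. Invariance of domain gives the inequality.

If the dimensions agree, the first fibre is also open in the second, so they coincide. Then each of $e_A,e'_{A'}$ is a continuous function of the other, and the sets are matched. Matching gives equal σ-algebras, which give the inequality in both directions. ∎

**Lemma A.2.** *Let $A$ and $A\cup\{j\}$ be matched with $A'$ and $B'$, where $j\notin A$ and $d_j=1$. Then $\{j\}$ is matched with $B'\setminus A'$.*

*Proof.* By Lemma A.1, $A'\subseteq B'$, and the difference is one scalar node $j'$. We have $e'_{j'}=\Psi(e_A,e_j)$, with $\Psi$ continuous and each $\Psi(a,\cdot)$ a homeomorphism of $\mathbb R$. By continuity, these maps all have the same orientation.

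Since $e'_{j'}$ is independent of $\mathcal N'_{A'}=\mathcal N_A$, almost every $\Psi(a,\cdot)$ carries the law of $\varepsilon_j$ to that of $\varepsilon'_{j'}$. Only one homeomorphism of each orientation does so. Hence $\Psi$ does not depend on $a$. ∎

## B PROOFS

### B.1 SEPARATING THE TARGETS

**Lemma B.1.** *For equivalent models there is a bijection $S\mapsto S'$ of targets, preserving probabilities, such that $V\setminus S$ is matched with $V'\setminus S'$, $K_S=K'_{S'}$ and $R_S=R'_{S'}$.*

*Proof.* Define the leaf
$$L_S(x)=\{y:e_{V\setminus S}(y)=e_{V\setminus S}(x)\}.$$
Let $\mu_S^x$ be the law on it obtained by redrawing $\varepsilon_S$. Under $\mu_S^x$, the set of nodes where $e(y)$ differs from $e(x)$ is almost surely $S$. So for fixed $x$ these measures are mutually singular. Define $L'_T(x)$ and $\mu'^x_T$ likewise.

Call $x$ *good* if the two models give the same conditional law of $\tilde x$ at $x$. Almost every point is good. By (A2), at a good point,
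$$\mu_S^x\ll\sum_{T\in\mathcal I'}\mu'^x_T\qquad(S\in\mathcal I).\tag{2}$$

Fix $S$ and a leaf $L$ whose measure $\mu$ is concentrated on good points. By Fubini's theorem, almost every leaf qualifies. Under $\mu'^x_T$, each $e'_k$ is either atomless or equal to $e'_k(x)$. By (2), the only possible atom of $e'_k$ under $\mu$ is therefore $e'_k(x)$. This holds for $\mu$-almost every $x$, so $e'_k$ is either atomless or almost surely constant under $\mu$. In the second case it is constant on $L$, by continuity.

Let $T$ be the set of nodes $k$ for which $e'_k$ is atomless, and let $x\in L$ be good. Then $L\subseteq L'_T(x)$. For $\mu$-almost every $y$, the vectors $e'(y)$ and $e'(x)$ differ exactly on $T$. So (2) gives $T\in\mathcal I'$ and $\mu_S^x\ll\mu'^x_T$.

Exchanging the models gives, for almost every $x$, a target $S_1$ with $L'_T(x)\subseteq L_{S_1}(x)$ and $\mu'^x_T\ll\mu^x_{S_1}$. Mutual singularity forces $S_1=S$. Thus the finitely many disjoint sets
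$$X_T=\{x:L_S(x)=L'_T(x)\},\qquad T\in\mathcal I',$$
cover almost all of $\mathcal X$.

Each $X_T$ is closed. Indeed, $L_S(x)\subseteq L'_T(x)$ means that $e'_{V'\setminus T}(e^{-1}(y,e_{V\setminus S}(x)))=e'_{V'\setminus T}(x)$ for every $y\in\mathbb R^{d(S)}$, and the reverse inclusion is similar. Since $P$ has full support and $\mathcal X$ is connected, one $X_T$ equals $\mathcal X$. Call this target $S'$.

By symmetry, $S\mapsto S'$ is a bijection. Equality of leaves gives the matching and $R_S=R'_{S'}$. For almost every $x$, restrict the conditional law of $\tilde x$ to the points whose $e'$-coordinates differ from those of $x$ exactly on $S'$. This selects the component of $S$ in one model and that of $S'$ in the other. So their weights and kernels agree. ∎

### B.2 THE ABSTRACT GRAPH

By (R2), $\mathcal L$ is exactly the family of sets that are downward closed under $\sqsubseteq$.

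**Lemma B.2.**

- *(a) If $i\sqsubseteq j$, then $\tau(i)\subseteq\tau(j)$, and for every $j'\in\operatorname{de}(j)$ there is $i'\in\operatorname{de}(i)$ with $i'\sqsubseteq j'$.*
- *(b) No $k\in\operatorname{de}(j)\setminus\{j\}$ satisfies $k\sqsubseteq j$.*
- *(c) The graph $\hat{\mathcal G}$ is acyclic and transitively closed.*

*Proof.* (a) The first claim follows from (R1). For the second, $\operatorname{an}(\{v:v\sqsubseteq j'\})$ belongs to $\mathcal L$ and contains $j$, so it contains $i$.

(b) Suppose otherwise, and take the last such $k$ in a topological order of $\mathcal H$. Let $u\to k$ be the final edge of a path from $j$ to $k$. Applying (a) to $k\sqsubseteq j$ gives $u'\in\operatorname{de}(k)$ with $u'\sqsubseteq u$. Since $u\to k$ is cut, $\tau(k)\not\subseteq\tau(u)$, so $u'\ne k$. Applying (a) to $u'\sqsubseteq u$ gives $k'\in\operatorname{de}(u')$ with $k'\sqsubseteq k\sqsubseteq j$. But $k'$ comes after $k$, a contradiction.

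(c) The relation $B\subseteq\operatorname{an}({\downarrow}C)$ is transitive, because $\operatorname{an}({\downarrow}C)$ is both ancestral and downward closed. Suppose it holds in both directions, and take $j\in B$. There is $j_1\in\operatorname{de}(j)\cap{\downarrow}C$. Since ${\downarrow}C\subseteq\operatorname{an}({\downarrow}B)$, there is also $j_2\in\operatorname{de}(j_1)\cap{\downarrow}B$. By (b), $j_2=j$, so $j_1=j$ and $B\subseteq{\downarrow}C$. By symmetry, $B=C$. ∎

### B.3 PROOF OF THEOREM 3.1

**Part 1.** Acyclicity is Lemma B.2. For $Y\subseteq V$, let $\mathcal L_Y$ be generated by (R1)–(R3) together with the singletons from $Y$. Its preorder has the properties in Lemma B.2(a), and no other node lies below a node of $Y$.

It is the largest relation with these properties. Indeed, the downward closed sets of any such relation include the generators and are closed under (R2) and (R3). The preorder can therefore be computed by starting from all pairs and repeatedly deleting violating ones, as is standard for simulations (Henzinger et al., 1995).

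Rule (R4) applies exactly to the scalar nodes that form a class by themselves. Start with $Y=\emptyset$, add these nodes to $Y$, and repeat. After at most $|V|$ enlargements we obtain $\sqsubseteq$, and hence $\hat{\mathcal G}$.

**Part 2.** Combine Lemmas B.1, A.1 and A.2.

**Part 3.** By Lemma B.1, the two models have the same operator $\operatorname{cl}$. If $A\in\mathcal L$ is matched with $A'\in\mathcal L'$, faithfulness gives
$$\mathcal N_{\operatorname{an}(A)}=\operatorname{cl}\mathcal N_A=\operatorname{cl}\mathcal N'_{A'}=\mathcal N'_{\operatorname{an}(A')}.$$
The other three rules also preserve matching. So every member of $\mathcal L$ has a match in $\mathcal L'$, and conversely.

By Lemma A.1, matching is a lattice isomorphism preserving dimensions. It commutes with $\operatorname{an}$ and respects the complements of targets. The sets ${\downarrow}C$ are the nonempty members that are not unions of strictly smaller members, so the isomorphism induces a bijection $C\mapsto C'$ of blocks. Since $C\subseteq A$ if and only if ${\downarrow}C\subseteq A$, it sends each $A$ to the corresponding union of blocks. It therefore preserves targets, $\sqsubseteq$ and $\hat{\mathcal G}$. It also preserves $d(C)=d({\downarrow}C)-d({\downarrow}C\setminus C)$.

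**Part 4.** *Choice of variables.* If the edge condition in the statement holds, keep the equations of $\theta^\star$. Otherwise, use $\varepsilon$ as the variables, with identity mechanisms and mixing function $g\circ\mathbf f$. Let an intervention on $S$ set variable $j\in S$ to $\tilde e_j$. This is a function of $\eta$ and of the variables at the visible parents of $j$ outside $S$.

These equations have graph $\mathcal H$, and they give the same pairs and the same encoder $e$. In either case, every edge between blocks now gives an edge of $\hat{\mathcal G}$. Throughout, $\mathcal L$ and $\operatorname{an}$ refer to the original model.

*Rotating the noise.* For a block $C$, put $D_C={\downarrow}C\setminus C$. We choose
$$\hat\varepsilon_C=\Phi_C(\varepsilon_C;\varepsilon_{D_C}),$$
where $\Phi_C(\cdot\,;y)$ is a continuous family of homeomorphisms that preserves the law of $\varepsilon_C$ and depends on every coordinate of $y$.

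If $D_C$ is empty, take the identity. Otherwise $d(C)\ge2$, by (R4). On the closed unit cube, the successive conditional distribution functions give a homeomorphism carrying the normalized noise law to the uniform law. In these coordinates, rotate the first two about the centre through the angle $b(r)\sum_ty_t$. Here $r$ is the distance to the centre, and $b$ is a nonzero continuous function vanishing for $r\ge1/4$. Extend by the identity outside the cube.

The map $\varepsilon\mapsto\hat\varepsilon$ is triangular and preserves the product law, so the new noises are independent. Triangularity also gives
$$\hat{\mathcal N}_A=\mathcal N_A\qquad(A\in\mathcal L).\tag{3}$$

*The model.* Merge the equations within each block, and substitute $\varepsilon_C=\Phi_C^{-1}(\hat\varepsilon_C;\varepsilon_{D_C})$. Here $\varepsilon_{D_C}$ is computed from the variables in $D_C$ and their parents. By Lemma B.2(c), all of these lie in $\hat{\mathcal G}$-parents of $C$. Keep the interventions and the mixing function. This defines $\hat\theta$, and (A1) holds.

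A target that avoids $C$ also avoids $D_C$, and so leaves the computed value of $\varepsilon_{D_C}$ unchanged. By induction along $\hat{\mathcal G}$, the model $\hat\theta$ produces the same pairs. For fixed $\varepsilon_{V\setminus S}$, the map $\varepsilon_S\mapsto\hat\varepsilon_S$ is a bijection preserving the noise law, so (A2) holds.

*Faithfulness.* Let $A\in\mathcal L$. Its visible ancestors $\widehat{\operatorname{an}}(A)$ in $\hat\theta$ are $\hat{\mathcal G}$-ancestors, and so lie in $\operatorname{an}(A)$. By (1), (3) and faithfulness of $\theta^\star$,
$$\hat{\mathcal N}_{\operatorname{an}(A)}=\operatorname{cl}\hat{\mathcal N}_A\subseteq\hat{\mathcal N}_{\widehat{\operatorname{an}}(A)}\subseteq\hat{\mathcal N}_{\operatorname{an}(A)}.$$
Thus $\widehat{\operatorname{an}}(A)=\operatorname{an}(A)$, and $\hat\theta$ is faithful at $A$. It follows that $\mathcal L$ is closed under the four rules of $\hat\theta$, so $\hat\theta$ is faithful.

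*No other matches.* Suppose $A$ is matched with a union of blocks $A'$. For each block $C\subseteq A'$, the noise $\hat\varepsilon_C$ depends on every node of ${\downarrow}C$. Hence
$$A\supseteq\bigcup_{C\subseteq A'}{\downarrow}C\supseteq A'.$$
Since $d(A)=d(A')$, both inclusions are equalities, and $A\in\mathcal L$.

**Consequences.** Parts 3 and 4 characterize the identifiable sets. For an equivalent faithful $\theta'$, send each node to its block, and identify blocks by part 3. Targets correspond, and visible edges go to edges of $\hat{\mathcal G}$. Every $\hat{\mathcal G}$-ancestral set is a union of sets $\operatorname{an}({\downarrow}C)$, so it lies in $\mathcal L$ and is matched, by (3) and part 3. Hence $\hat\theta$ is an abstraction of $\theta'$. Since $\hat\theta$ is itself equivalent and faithful, every identifiable abstraction is an abstraction of it. ∎

### B.4 PROOFS OF PROPOSITIONS 3.1 AND 3.2

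*Proof of Proposition 3.1.* Form $\mathcal L$ and $\hat{\mathcal G}$ using (R1)–(R3) only. Let $W_j$ be the set of visible parents of $j$, and let $C$ be its block. Recursively along $\hat{\mathcal G}$, define standard Gaussian noises and variables by
$$\varepsilon_j=(\alpha_j,\beta_j)\in\mathbb R^{d(W_j)}\times\mathbb C^{1+d(D_C)},\qquad z_j=(\alpha_j+\varepsilon_{W_j},\ \beta_j).$$
Interventions draw independent Gaussians with mean $(0,\mathbf 1)$ and identity covariance, and the mixing is the identity. This is a linear model on the transitive closure of $\mathcal H$, with the same visible ancestors.

If $S$ cuts an edge $i\to j$ of $\mathcal H$, the part of $\tilde\alpha_j$ indexed by $i$ has conditional mean $-\varepsilon_i$. So an autonomous σ-algebra containing $\varepsilon_j$ contains $\varepsilon_i$, and the model is faithful at every set.

In Section B.3, let $\Phi_C$ multiply the $r$-th entry of each $\beta_j$, $j\in C$, by $\exp(\sqrt{-1}\arctan y_r)$, where $y=\varepsilon_{D_C}$ and $r\le d(D_C)$. The resulting $\hat\theta$ is smooth and keeps the interventions.

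Let $S\supseteq C$ be a target. By Lemma B.2(b), $C$ is disjoint from $\operatorname{an}(D_C)$, so $\tilde\beta_j$ is independent of $(\varepsilon,\tilde y)$. The imaginary part of the rotated entry therefore has conditional mean $\mathbb E[\sin\arctan\tilde y_r\mid\varepsilon]$. This is a strictly increasing function of $\mathbb E[\tilde y_r\mid\varepsilon]$, because $\tilde y_r$ is conditionally Gaussian with constant, possibly zero, variance.

So $\operatorname{cl}\hat{\mathcal N}_C$ contains the conditional means of $\tilde e_{D_C}$ and $\tilde\alpha_C$ under every target containing $C$. In particular, it contains $\varepsilon_{D_C\setminus S}$. A target cutting an edge into ${\downarrow}C$ contains $C$, so the closure also contains $\varepsilon_{W_j}$ for all $j\in{\downarrow}C$, and then the noise of all their ancestors. Hence it contains
$$\mathcal N_{\operatorname{an}({\downarrow}C)\setminus S}=\hat{\mathcal N}_{\operatorname{an}({\downarrow}C)\setminus S}.$$
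As $S\supseteq C$ varies, these sets cover the visible parents of $C$ in $\hat\theta$. Iterating shows that $\hat\theta$ is faithful at every set. ∎

*Proof of Proposition 3.2.* By (1), $\mathcal N_{\operatorname{an}(A)}=\operatorname{cl}\mathcal N'_{A'}\subseteq\mathcal N'_{\operatorname{an}(A')}$. Lemma A.1 gives the inequality, with equality exactly when $\theta'$ is faithful at $A'$.

If equality always holds, all four rules preserve matching. Every member of $\mathcal L$ then has a match, and these matches are closed under the rules of $\theta'$. They include $\mathcal L'$, so $\theta'$ is faithful. The converse is part 3 of Theorem 3.1. ∎

### B.5 PROOF OF THEOREM 3.2

Hadamard's theorem says that a smooth self-map of Euclidean space whose derivative has a uniformly bounded inverse is a diffeomorphism. So on $\mathcal M$ each mechanism has a smooth inverse $\varepsilon_u=a_u(z_{Pa(u)},z_u)$, with bounded derivatives, and (A1) and (A2) hold.

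An *operation on $S$* is either the intervention on $S$ or the redrawing of $\varepsilon_S$. Started from a noise value $w\in\mathbb R^d$, it produces random variables $z^*$ with noise encoding $e^*$. These are smooth in $w$, with derivatives bounded uniformly in the fresh randomness. For a node $u$, define
$$(y_w,F)=\begin{cases}\big((z^*_{Pa(u)},z^*_u),\ a_u\big)&\text{if the operation is the intervention and }u\in S,\\ \big((z^*_{Pa(u)},e^*_u),\ f_u\big)&\text{otherwise.}\end{cases}$$
Then $F(y_w)$ is $e^*_u$ in the first case and $z^*_u$ in the second. In neither case does $y_w$ depend on $f_u$.

**Lemma B.3.** *Generically, the following holds for every operation and node. If $y_w$ is atomless for all $w$, then so is $F(y_w)$, and*
$$F(y_w)\overset d=F(y_{w'})\implies y_w\overset d=y_{w'}.$$

*Proof.* Put $m=2d+1$. Perturb $f_u$ to $f_u+\sum_{s=1}^mt_s\psi_s$. The $\psi_s$ come from a countable family of smooth compactly supported maps that is uniformly dense among continuous compactly supported maps. The first variation $\dot F_\psi$ is either $\psi$, or $-(\partial_{\varepsilon_u}f_u)^{-1}\psi$ evaluated at $(z_{Pa(u)},a_u)$. So these variations are uniformly dense as well.

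We use the following fact. Let $\Gamma(t,v)\in\mathbb R^m$ be $C^1$, with $t\in\mathbb R^m$ and $\dim v<m$, and put $J=\det\partial_t\Gamma$. Then
$$\{t:\Gamma(t,v)=0\text{ and }J(t,v)\ne0\text{ for some }v\}\ \text{ is null}.\tag{4}$$
Indeed, the implicit function theorem covers this set by countably many $C^1$ images of open sets of dimension less than $m$.

*Atoms.* Take independent copies $y_w^0,\dots,y_w^m$, and let $\Gamma_r$ be the first coordinate of $F(y_w^r)-F(y_w^0)$. For each tuple $\psi$ and integer $k\ge1$, exclude the mechanisms for which some $|w|\le k$ has
$$\mathbb P(\Gamma=0,\ |J|\ge1/k)\ge1/k\quad\text{at }t=0.$$
This set is closed, by compactness and the reverse Fatou lemma. Applying (4) for each value of the fresh randomness, and then Fubini's theorem, shows that it is null in every translate of the span of $\psi$.

Suppose $y_w$ is atomless but $F(y_w)$ has an atom. With positive probability the copies are distinct and $\Gamma=0$. At distinct points, some tuple $\psi$ gives $J\ne0$. There are countably many tuples, so these mechanisms were excluded.

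*Separation.* Let $\nu$ be the law of $y_w$ minus that of $y_{w'}$. Put $\Gamma_r=\int\chi_r\circ F\,d\nu$, where the $\chi_r$ come from a countable $C^1$-dense family of smooth compactly supported functions. By dominated convergence, $\Gamma$ is $C^1$ in $(t,w,w')$, and both $\Gamma$ and $J$ are jointly continuous in $(w,w')$ and the mechanisms.

For each $\chi,\psi,k$, exclude the mechanisms for which some $|(w,w')|\le k$ has $\Gamma=0$ and $|J|\ge1/k$ at $t=0$. This set is closed, and it is null in the same translates by (4).

Suppose $F(y_w)$ and $F(y_{w'})$ have the same atomless law but $\nu\ne0$. Then $\Gamma=0$ for every $\chi$, and $F$ takes infinitely many values on the support of $\nu$. Choose $p_1,\dots,p_m$ in that support with distinct images. Choose the $\chi_r$ with disjoint supports, each equal to the first coordinate near $F(p_r)$. Choose the $s$-th variation to be $b_s$ times the first basis vector, where $b_s$ is supported sufficiently near $p_s$ and $\int b_s\,d\nu\ne0$. Then
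$$\partial_{t_s}\Gamma_r=\int\nabla\chi_r(F)\cdot\dot F_{\psi_s}\,d\nu$$
is diagonal and invertible. It stays invertible after approximation from the countable families, so these mechanisms were also excluded. ∎

Fix generic mechanisms. Call $u$ *affected* by an operation on $S$ if it lies in $S$ or has a $\mathcal G$-ancestor there. For $u\in S$, both $y_w$ and $z^*_u$ are atomless because of the fresh draw. By induction along $\mathcal G$ and Lemma B.3, the same holds at every affected node. So the separation property applies at all affected nodes.

Let $\mathcal F$ be autonomous, and call a quantity *known* if it is $\mathcal F$-measurable. The conditional law of a known quantity after an operation is known. All the laws below are weakly continuous in $w$. If one such continuous map is determined pointwise by another, it is measurable with respect to it, since closed subsets of $\mathbb R^d$ have σ-compact images.

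Call $u$ *probed* if the conditional law of $z^*_u$ is known for some operation on a target avoiding $u$. Lemma B.3 gives three implications.

1. **If $e_u$ or $z_u$ is known and $v\to u$ is a cut edge of $\mathcal G$, then $v$ is probed.** Take a target cutting the edge. Use the intervention if $e_u$ is known, and the redrawing if $z_u$ is known.
2. **If $u$ is probed, then $e_u$ or $z_u$ is known.** If $u$ is unaffected, then $z^*_u=z_u$. If it is affected, the law of $(z^*_{Pa(u)},e_u)$ is known.
3. **If $u$ is probed and $v\to u$ is an uncut edge as in (b), then $v$ is probed.** If the probing operation affects $u$, it reveals the law of $z^*_v$, and its target avoids $v$ because $\tau(v)=\tau(u)$. Otherwise $z_u$ is known, and we can probe $u$ again with the target supplied by (b), which does affect it.

Now let $e_j$ be known, and let $i\to j$ be visible through a target $S$. It suffices to show that $e_i$ is known. As interventions are perfect, there is a $\mathcal G$-path from $i$ to $j$ that meets $S$ only in $j$.

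In case (a), $i$ is a parent of $j$, so it is probed by the intervention on $S$. If $i$ is affected, $e_i$ is known. Otherwise $i$ and all its parents are unaffected parents of $j$. Their values are then known, and they determine $e_i$.

In case (b), the last edge $u\to j$ of the path is cut, so $u$ is probed. Applying the three implications along the transitive reduction shows that every $\mathcal G$-ancestor of $u$ is probed. By implication 2 and induction in topological order, both the variables and the noises of $u$ and its ancestors are known. These nodes include $i$. ∎

### B.6 PROOFS OF THEOREM 3.3 AND THE COROLLARIES

*Proof of Corollary 3.1.* If $i,j$ are twins, the sets containing both or neither are closed under the four rules. So $\{i\}\notin\mathcal L$.

Conversely, suppose some singleton is not in $\mathcal L$. By (R4), some block has several nodes. Let $B$ be the last such block in a topological order of $\hat{\mathcal G}$. By Lemma B.2(b), a strict visible descendant $k$ of a node of $B$ lies in a later block, so $\{k\}\in\mathcal L$. Then $\operatorname{an}(k)\in\mathcal L$ contains all of $B$. Hence the nodes of $B$ are twins. Theorem 3.1 completes the proof. ∎

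*Proof of Theorem 3.3.* Every singleton has a match. In case (a), rules (R1), (R2) and (R4) generate all singletons, so part 2 of Theorem 3.1 applies. In case (b), use Corollary 3.1. After relabelling the nodes and reparametrizing the noises of $\theta'$, the models have the same nodes, targets, encoder $e$ and laws $P^S$.

Put $y_v^S=z^\star_v$ for $v\in S$ and $y_v^S=e_v$ otherwise, viewed as functions of $e$. Define $y'^S_v$ likewise. Within each model, these variables are independent under $P^S$.

If $v$ is a sink of an ancestral set $R$ in one model, its variable $y_v^S$ is therefore independent of $e_{R\setminus v}$. It is also strictly monotone in $e_v$, and atomless with full support. This gives the following fact in either model.

> (†) Under $P^S$, the conditional distribution function of $e_v$ given $e_{R\setminus v}$ has a unique continuous version, which is a continuous, strictly monotone function of $y_v^S$.

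Let $R\ne\emptyset$ be ancestral in both causal graphs, starting with $R=V$. Let $j$ be a sink of $\mathcal G^\star$ restricted to $R$. We claim that no $z'_l$ with $l\in R\setminus j$ depends on $e_j$.

Otherwise, take the last such $l$ in a topological order of $\mathcal G'$. Let $Q$ be the initial segment of $R$ ending at $l$, so that $j\in Q$. By (†) for $\theta'$, the conditional law of each later $e_v$ given its predecessors in $R$ does not involve $e_j$. Hence $e_j$ is independent of $e_{R\setminus Q}$ given $e_{Q\setminus j}$, under every $P^S$. Its conditional laws given $e_{R\setminus j}$ and given $e_{Q\setminus j}$ therefore agree.

Apply (†) to $(j,R)$ in $\theta^\star$ and to $(l,Q)$ in $\theta'$. For every target $S$,
$$\begin{aligned}y_j^S\text{ depends on }e_l&\iff e_j,e_l\text{ are dependent given }e_{Q\setminus\{j,l\}}\text{ under }P^S\\&\iff y'^S_l\text{ depends on }e_j\\&\iff l\in S.\end{aligned}$$
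So every target containing $l$ contains $j$. There is such a target, so $z^\star_j$ depends on $e_l$. Then every target containing $j$ contains $l$, and $\tau(j)=\tau(l)$.

This contradicts (a). Under (b), $l$ is a $\mathcal G^\star$-ancestor of $j$ with the same signature, so $l\in\operatorname{an}(j)$. By part 3 of Theorem 3.1, $l$ is also a $\mathcal G'$-ancestor of $j$. But $j$ precedes $l$ in $\mathcal G'$. This proves the claim.

If $j$ had a $\mathcal G'$-child in $R$, the first such child would have no other parent descending from $j$. As the edge is active, that child's value would depend on $e_j$. So $j$ is a sink of $R$ in both graphs. By (†) with $S\ni j$, the variable $z'_j$ is a homeomorphic function of $z^\star_j$. Continue with $R\setminus j$.

Finally, for $u\ne v$, the edge $u\to v$ is present exactly when $e_v$, written as a function of the variables, depends on $z_u$. This property is preserved by coordinatewise homeomorphisms, so the graphs agree. ∎

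*Proof of Corollary 3.2.* Group the nodes by their strict $\mathcal G$-descendants. The sinks form a group of size $s$. In any other group, the first common strict descendant is a child of every member in the transitive reduction, so the group has at most $k$ members.

Colour the nodes greedily in topological order, avoiding the colours of parents in the reduction and of earlier members of the same group. This uses at most $k+\max(k,s)$ colours. Give the colours distinct $\lceil m/2\rceil$-subsets of $\{1,\dots,m\}$. Let target $r$ consist of the nodes whose subset contains $r$, and let the new values be independent Gaussians.

Every node is targeted and every edge of the reduction is cut. So the visible ancestors are the $\mathcal G$-ancestors, and there are no twins. Generic mechanisms are faithful by Theorem 3.2(b). Their edges are active, since constancy in a parent defines a proper closed subspace. Theorem 3.3(b) now applies.

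For the lower bound, two sinks with the same signature are twins. Corollary 3.1 therefore requires $2^{|\mathcal I|}\ge s$. ∎
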